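\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\rc}{\operatorname{rc}}
\newcommand{\src}{\operatorname{rc}_{\mathrm{psd}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\unit}{\mathbf{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The semidefinite relaxation complexity of the standard simplex\\ is $\Theta(\sqrt{\log d})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    The semidefinite relaxation complexity of a set $X \subseteq \Z^d$ is the smallest size of a linear matrix inequality whose integer solutions are exactly the points of $X$.
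    We prove that it is $\Theta(\sqrt{\log d})$ for the discrete standard simplex $\Delta_d = \{\zero, \unit_1, \dots, \unit_d\}$, and that no finite $d$-dimensional set does asymptotically better.
    This is quadratically smaller than the number $\Theta(\log d)$ of linear inequalities needed for $\Delta_d$, which was determined by Averkov, Keil, and Weltge (2026).
    In contrast, the discrete hypercube $\{0,1\}^n$ requires size $\Theta(n)$.
    Both results are special cases of the tight bound $\Theta(n + \sqrt{n \log (d+1)})$ for the product of $n$ copies of $\Delta_d$.
\end{abstract}

\section{Introduction}

Let $X \subseteq \Z^d$, and let $A$ be an affine map from $\R^d$ to the real symmetric $m \times m$ matrices.
We call $A$ a \emph{semidefinite relaxation} of $X$ of \emph{size} $m$ if
\[
    X = \{x \in \Z^d : A(x) \succeq 0\}.
\]
The least size of such a map is the \emph{semidefinite relaxation complexity} $\src(X)$.
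It measures how compactly $X$ can be modeled by an integer semidefinite program in the original variables.
For full-dimensional $X$, allowing only diagonal matrices gives the \emph{relaxation complexity} $\rc(X)$ of Kaibel and Weltge~\cite{KW}, the least number of facets of a polyhedron whose set of integer points is $X$.
In particular, $\src(X) \le \rc(X)$ for such sets.

Matrix inequalities can be much more economical than linear ones.
Hamiltonian cycles have exponential relaxation complexity~\cite{KW}, whereas Cvetkovi\'c, \v{C}angalovi\'c, and Kova\v{c}evi\'c-Vuj\v{c}i\'c~\cite{CCK} gave a polynomial-size integer semidefinite formulation in the edge variables.
Many further formulations appear in the work of de~Meijer and Sotirov~\cite{MS} and of D\"ur and Sotirov~\cite{DS}.
Lower bounds on the size of matrix inequalities have been studied for exact descriptions and lifts of convex sets (see, e.g., \cite{FS,Kummer,LS}).
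Such bounds do not apply to $\src(X)$, which prescribes only the integer points of the convex set.
To our knowledge, this parameter has not been investigated before.

The two basic examples in the linear theory are the hypercube $\{0,1\}^d$ and the discrete standard simplex $\Delta_d = \{\zero, \unit_1, \dots, \unit_d\}$.
With rational coefficients, each needs exactly $d+1$ inequalities.
Irrational coefficients do not help for the hypercube~\cite{KW}, but Aprile, Averkov, Di~Summa, and Hojny~\cite{AADH} discovered that they do help for the simplex.
Averkov, Keil, and Weltge~\cite{AKW} recently proved $\rc(\Delta_d) = O(\log d)$, which also gave the best previous upper bound on $\src(\Delta_d)$.

No linear system can do asymptotically better, since Averkov and Schymura~\cite{AS} showed that every finite set $X$ of dimension $d \ge 4$ has $\rc(X) > \log_2 d - \log_2 \log_2 d$.
Their proof applies the pigeonhole principle to the $2^m$ faces of the orthant $\R^m_{\ge 0}$.
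The positive semidefinite cone has infinitely many faces.
This raises the question of whether the logarithmic bound can be beaten by a matrix inequality, and even whether $\src(\Delta_d)$ is bounded.

We answer this question as follows.

\begin{theorem}
    \label{thmMain}
    We have $\src(\Delta_d) = \Theta(\sqrt{\log d})$.
    More precisely, $\src(\Delta_d) \le 2\sqrt{\log_2(d+1)} + 3$, and every finite $d$-dimensional set $X$ of integer points satisfies $\src(X) \ge \sqrt{\log_2(d+1)} - \frac12$.
\end{theorem}

For the hypercube, passing to matrix inequalities saves at most a constant factor.
The next result contains both cases.
Here, $\Delta_d^n \subseteq \Z^{dn}$ is the Cartesian product of $n$ copies of $\Delta_d$.

\begin{theorem}
    \label{thmProduct}
    For all $d, n \ge 1$, we have
    \[
        \max\Bigl\{ \frac{n}{160},\ \sqrt{n \log_2(d+1)} - \frac12 \Bigr\} \le \src(\Delta_d^n) \le n + 2\sqrt{n \log_2(d+1)} + 2.
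    \]
    In particular, $\src(\Delta_d^n) = \Theta\bigl(n + \sqrt{n \log(d+1)}\bigr)$ and $\src(\{0,1\}^n) = \Theta(n)$.
\end{theorem}

The same methods give tight bounds for systems of matrix inequalities of bounded size, for coefficients from any given subfield of $\R$, and for the cuts of a complete graph; see Section~\ref{secRemarks}.

\section{Construction}
\label{secConstruction}

We label the points of $\Delta_d$ by sign matrices, so that a label with $\log_2 d$ entries occupies only about $\sqrt{\log_2 d}$ rows and columns.
Binary labels combined with irrational lifts go back to~\cite{AADH}.
As in~\cite{AADH,AKW}, we use numbers that are linearly independent over $\Q$ to encode many integer equations in a single real one.

The second ingredient is the following property of the Schur complement, which is familiar from matrix lifting in semidefinite programming (see, e.g., \cite{Beck,MS}).
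We write $\|\cdot\|$ for the Frobenius norm.

\begin{lemma}
    \label{lemSchur}
    Suppose that the symmetric block matrix
    \[
        \begin{pmatrix} I & C & W \\ C^\top & Y & Z \\ W^\top & Z^\top & N \end{pmatrix}
    \]
    is positive semidefinite and that $\tr Y \le \|C\|^2$. Then $\tr Y = \|C\|^2$ and $Z = C^\top W$.
\end{lemma}
\begin{proof}
    The Schur complement of the identity block is
    \[
        \begin{pmatrix} Y - C^\top C & Z - C^\top W \\ Z^\top - W^\top C & N - W^\top W \end{pmatrix} \succeq 0.
    \]
    Its upper left block is positive semidefinite with trace $\tr Y - \|C\|^2 \le 0$, and hence vanishes.
    A zero diagonal entry of a positive semidefinite matrix lies in a zero row, so the upper right block vanishes as well.
\end{proof}

Thus a matrix inequality can impose the bilinear equation $Z = C^\top W$ on all integer points, provided that integrality guarantees the trace condition.
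We obtain this guarantee from parity.

\begin{lemma}
    \label{lemConstruction}
    If $k, \ell$ are positive integers with $d + 1 \le 2^{k\ell}$, then $\src(\Delta_d^n) \le nk + \ell + 1$.
\end{lemma}
\begin{proof}
    Denote the coordinates of $x \in \R^{dn}$ by $x_{ij}$ with $i \in [n]$ and $j \in [d]$, and set $x_{i0} = 1 - \sum_{j=1}^d x_{ij}$.
    Then $x \in \Delta_d^n$ if and only if, for every $i$, exactly one of $x_{i0}, \dots, x_{id}$ is nonzero.
    Below, $j$ ranges over $\{0, \dots, d\}$.

    Choose distinct matrices $B_0, \dots, B_d \in \{-1,1\}^{k \times \ell}$.
    Moreover, choose vectors $u_{ij} \in \R^k$ whose $\nu = nk(d+1)$ entries are linearly independent over $\Q$, for instance the numbers $2^{t/\nu}$ with $0 \le t < \nu$.
    Consider the affine functions of $x$ given by
    \begin{gather*}
        C_i = \sum_j x_{ij} B_j, \qquad w_i = \sum_j x_{ij} u_{ij}, \\
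        Y = \sum_{i,j} x_{ij} B_j^\top B_j, \qquad z = \sum_{i,j} x_{ij} B_j^\top u_{ij}, \qquad N = \sum_{i,j} x_{ij} \|u_{ij}\|^2.
    \end{gather*}
    Stack $C_1, \dots, C_n$ vertically into $C \in \R^{nk \times \ell}$, and stack $w_1, \dots, w_n$ into $w \in \R^{nk}$.
    We show that
    \[
        A(x) = \begin{pmatrix} I_{nk} & C & w \\ C^\top & Y & z \\ w^\top & z^\top & N \end{pmatrix}
    \]
    is a semidefinite relaxation of $\Delta_d^n$.

    If $x \in \Delta_d^n$, then $Y = C^\top C$, $z = C^\top w$ and $N = w^\top w$.
    Hence $A(x) = G^\top G \succeq 0$ for the matrix $G = (I_{nk} \mid C \mid w)$.

    Conversely, let $x \in \Z^{dn}$ satisfy $A(x) \succeq 0$.
    Since all entries of the $B_j$ are odd and $\sum_j x_{ij} = 1$, all entries of $C$ are odd integers.
    Therefore $\|C\|^2 \ge nk\ell = \tr Y$, and Lemma~\ref{lemSchur} yields $z = C^\top w = \sum_i C_i^\top w_i$.
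    This equation reads
    \[
        \sum_{i,j} x_{ij} (B_j - C_i)^\top u_{ij} = \zero.
    \]
    Its $b$-th row is a linear relation among the entries of the $u_{ij}$, in which the $a$-th entry of $u_{ij}$ has the integer coefficient $x_{ij} (B_j - C_i)_{ab}$.
    By linear independence, we conclude that
    \begin{equation}
        \label{eqLabel}
        x_{ij} (B_j - C_i) = 0 \quad \text{for all } i \text{ and } j.
    \end{equation}
    As the $B_j$ are distinct, for each $i$ at most one of $x_{i0}, \dots, x_{id}$ is nonzero.
    These numbers sum to $1$, so $x \in \Delta_d^n$.
\end{proof}

With $L = \log_2(d+1)$, the choice $k = \lceil \sqrt{L/n} \rceil$ and $\ell = \lceil \sqrt{nL} \rceil$ gives the upper bounds in Theorems~\ref{thmMain} and~\ref{thmProduct}.
For example, a single $21 \times 21$ matrix inequality describes $\Delta_d$ for $d = 2^{100} - 1$, while more than $93$ linear inequalities are needed by~\cite{AS}.

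\section{Lower bounds}

\subsection{Arbitrary convex constraints}

Our first bound uses only that the positive semidefinite matrices form a convex set of dimension $m(m+1)/2$.
We rely on three known results.

\begin{itemize}
    \item[(A)] (Zakharov~\cite[Prop.~1.3]{Zakharov}, sharpening a bound of Naslund~\cite{Naslund}.)
    Let $p$ be a prime and $r \ge 1$.
    If $v_1, \dots, v_s \in \F_p^r$ and $s > \binom{2r-1}{r} + 1$, then there are non-negative integers $a_1, \dots, a_s$, at least two of them nonzero, with $\sum_i a_i = p$ and $\sum_i a_i v_i = \zero$.
    In particular, this holds if $s > 4^r$.
    \item[(B)] (Vu, Wood, and Wood~\cite[Thm.~1.1]{VWW}.)
    Every finitely generated subring of $\R$ admits a unital ring homomorphism to $\F_p$ for some prime $p$.
    \item[(C)] (Kronecker's theorem, see~\cite[Ch.~VII, \S 1]{Bourbaki}.)
    A point $y \in \R^r$ lies in the closure of a subgroup $H \subseteq \R^r$ if and only if $\lambda(y) \in \Z$ for every linear function $\lambda$ with $\lambda(H) \subseteq \Z$.
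\end{itemize}

Zakharov~\cite[Prop.~1.5]{Zakharov} bounds the number of vertices of rational \emph{hollow} polytopes by reducing them modulo a prime and applying~(A).
We follow this approach, using (B) and (C) to deal with irrational coordinates.

\begin{lemma}
    \label{lemConvex}
    Let $\pi : \R^d \to \R^r$ be affine, let $K \subseteq \R^r$ be convex, and suppose that $X = \{x \in \Z^d : \pi(x) \in K\}$ is finite.
    If $S \subseteq X$ is affinely independent or contained in $\{0,1\}^d$, then $|S| \le 4^r$.
\end{lemma}
\begin{proof}
    After translating $K$, we may assume that $\pi$ is linear.
    Suppose that $|S| > 4^r$.

    For each nonempty $T \subseteq S$, consider the affine functions $f : \R^r \to \R$ that are integer on $\pi(T)$.
    Their value vectors $(f(\pi(t)))_{t \in T}$ form a subgroup of $\Z^T$.
    Fix a finite set $\mathcal{F}_T$ of such functions whose value vectors generate this subgroup.
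    Let $R \subseteq \R$ be the ring generated by the coordinates of the points of $\pi(S)$ and the coefficients of the functions in all the sets $\mathcal{F}_T$.
    By~(B), there is a homomorphism $\varphi : R \to \F_p$, which we apply to vectors coordinatewise.
    By~(A), there are a set $T \subseteq S$ with $|T| \ge 2$ and positive integers $a_t$, $t \in T$, such that
    \[
        \sum_{t \in T} a_t = p \qquad \text{and} \qquad \sum_{t \in T} a_t \varphi(\pi(t)) = \zero.
    \]
    The point $q = \frac1p \sum_{t \in T} a_t \pi(t)$ lies in the relative interior $U$ of $\conv \pi(T)$, and $U \subseteq K$.

    Let $f \in \mathcal{F}_T$, say $f(y) = c_0 + c^\top y$.
    The integer $\sum_t a_t f(\pi(t)) = p f(q)$ is mapped by $\varphi$ to
    \[
        p\, \varphi(c_0) + \varphi(c)^\top \sum_{t \in T} a_t \varphi(\pi(t)) = 0.
    \]
    It is therefore divisible by $p$, which means that $f(q) \in \Z$.
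    Since $f(q)$ is a linear function of the value vector of $f$, we obtain $f(q) \in \Z$ for \emph{every} affine function $f$ that is integer on $\pi(T)$.

    Fix $t_0 \in T$, and let $\Lambda \subseteq \Z^d$ be the lattice generated by $T - t_0$.
    If a linear function $\lambda$ is integer on $\pi(\Lambda)$, then $y \mapsto \lambda(y - \pi(t_0))$ is integer on $\pi(T)$, and hence $\lambda(q - \pi(t_0)) \in \Z$.
    By~(C), the point $q$ lies in the closure of $\pi(t_0 + \Lambda)$.
    This set is contained in $\aff \pi(T)$, in which $U$ is an open neighborhood of $q$.
    Thus there is a point $z \in t_0 + \Lambda$ with $\pi(z) \in U$.

    We claim that $\pi$ is injective on the linear span $V$ of $\Lambda$.
    Otherwise the rank of $\Lambda$ exceeds $\dim \pi(V)$, so every neighborhood of $\zero$ in $\pi(V)$ contains $\pi(v)$ for infinitely many $v \in \Lambda$.
    Then $\pi(z + v) \in U \subseteq K$ for infinitely many $v \in \Lambda$, contradicting the finiteness of $X$.

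    Consequently, $z$ lies in the relative interior of $\conv T$.
    If $S$ is affinely independent, the barycentric coordinates of $z$ with respect to $T$ lie strictly between $0$ and $1$, but they are integers because $z \in t_0 + \Lambda$.
    If $S \subseteq \{0,1\}^d$, some coordinate is not constant on $T$, and this coordinate of the integer point $z$ lies strictly between $0$ and $1$.
    Both cases are impossible.
\end{proof}

For a semidefinite relaxation of size $m$, Lemma~\ref{lemConvex} applies with $r = m(m+1)/2$ and gives $\log_2 |S| \le m(m+1) \le (m + \frac12)^2$.
Choosing $d+1$ affinely independent points of $X$ completes the proof of Theorem~\ref{thmMain}.
Choosing $S = X$ shows that
\begin{equation}
    \label{eqBinary}
    \src(X) \ge \sqrt{\log_2 |X|} - \tfrac12 \quad \text{for every nonempty } X \subseteq \{0,1\}^d.
\end{equation}

\subsection{The hypercube}

For $\{0,1\}^n$, inequality~\eqref{eqBinary} gives only $\Omega(\sqrt n)$.
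One semidefinite relaxation of the hypercube is its circumscribed ball, and Kummer~\cite{Kummer} proved that an exact description of this ball requires size at least $n/2$.
We obtain a linear bound for all semidefinite relaxations by counting sign vectors.
We use the following theorem of Warren~\cite[Thm.~3]{Warren}.

\begin{itemize}
    \item[(D)] If $f_1, \dots, f_n$ are real polynomials of degree at most $D$ in $m \le n$ variables, then at most $(4eDn/m)^m$ vectors of $\{-1,1\}^n$ occur as the sign vector of $(f_1(v), \dots, f_n(v))$ with $v \in \R^m$.
\end{itemize}

\begin{lemma}
    \label{lemCube}
    We have $\src(\{0,1\}^n) > n/160$.
\end{lemma}
\begin{proof}
    Suppose that $A(x) = A_0 + \sum_{i=1}^n x_i A_i$ is a semidefinite relaxation of size $m \le n/160$.
    Adding $\varepsilon I$ to $A_0$ for a small $\varepsilon > 0$, we obtain a map that is positive definite on $\{0,1\}^n$ and is not positive semidefinite at any other point of the finite set $\{-1,0,1,2\}^n$.
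    We use only these two properties.

    Let $\Sigma \subseteq \{-1,1\}^n$ be the set of sign vectors without zeros that are attained by the quadratic forms $(v^\top A_1 v, \dots, v^\top A_n v)$.
    We claim that every $\sigma \in \{-1,1\}^n$ differs from some element of $\Sigma$ in at most $3n/10$ positions.

    Define $s \in \{0,1\}^n$ by $s_i = (1 - \sigma_i)/2$, and set $M = A(s)^{-1/2}$ and $D_i = \sigma_i M A_i M$.
    For each $J \subseteq [n]$, the point $s + \sum_{i \in J} \sigma_i \unit_i$ belongs to $\{0,1\}^n$, and so
    \begin{equation}
        \label{eqSubsets}
        I + \sum_{i \in J} D_i \succeq 0.
    \end{equation}
    The point $s - \sigma_i \unit_i$ lies in $\{-1,0,1,2\}^n \setminus \{0,1\}^n$.
    Hence $I - D_i$ is not positive semidefinite, that is, $D_i$ has an eigenvalue $\mu_i > 1$.

    Let $g \in \R^m$ be a standard Gaussian vector.
    Applying~\eqref{eqSubsets} to $J = \{i : g^\top D_i g \le -1/16\}$ gives $|J| \le 16 \|g\|^2$, so the expected size of $J$ is at most $16m \le n/10$.

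    Next, fix $i$ and write $g$ in an orthonormal eigenbasis of $D_i$.
    Let $\gamma$ be a coordinate that belongs to $\mu_i$, and condition on all other coordinates.
    The event $-1/16 < g^\top D_i g \le 0$ then confines $\gamma^2$ to an interval of length less than $1/16$, and hence $|\gamma|$ to an interval of length less than $1/4$.
    Since the density of $|\gamma|$ is at most $\sqrt{2/\pi} < 4/5$, this event has probability less than $1/5$.

    Altogether, the expected number of indices $i$ with $g^\top D_i g \le 0$ is at most $n/10 + n/5 = 3n/10$.
    Almost surely, none of the numbers $g^\top D_i g$ is zero.
    As $g^\top D_i g = \sigma_i\, v^\top A_i v$ for $v = Mg$, the claim follows.

    By Hoeffding's inequality, a Hamming ball of radius $3n/10$ contains at most $2^n e^{-2n/25}$ points.
    The claim thus implies $|\Sigma| \ge e^{0.08 n}$.
    On the other hand, (D) gives $|\Sigma| \le (8en/m)^m$.
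    This expression is increasing in $m$ for $m \le n$, so $|\Sigma| \le (1280 e)^{n/160} < e^{0.06 n}$, a contradiction.
\end{proof}

Setting $x_{ij} = 0$ for all $j \ge 2$ turns a semidefinite relaxation of $\Delta_d^n$ into one of $\{0,1\}^n$.
Moreover, $\Delta_d^n$ consists of $(d+1)^n$ binary vectors.
The lower bound in Theorem~\ref{thmProduct} therefore follows from Lemma~\ref{lemCube} and~\eqref{eqBinary}.

\section{Remarks}
\label{secRemarks}

In the statements about $\Delta_d$ below, we write $x_0 = 1 - x_1 - \dots - x_d$ and let $j$ range over $\{0, \dots, d\}$.

\subsection{Asymptotic factor}

By Theorem~\ref{thmMain}, all limit points of $\src(\Delta_d)/\sqrt{\log_2 d}$ lie in $[1,2]$.
We do not know whether this ratio converges.
The gap consists of two factors $\sqrt2$.
The labels in Lemma~\ref{lemConstruction} occupy only about half of the $m(m+1)/2$ free entries of the matrix, and they provide one bit per entry, while Lemma~\ref{lemConvex} allows two.

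\subsection{Bounded block size}

Let $t(d,k)$ be the least number of matrix inequalities, each of size at most $k$, whose common integer solutions are the points of $\Delta_d$.
Then, uniformly in $d$ and $k$,
\[
    t(d,k) = \Theta\Bigl(1 + \frac{\log d}{k^2}\Bigr).
\]
This interpolates between the result of~\cite{AKW} and Theorem~\ref{thmMain}.
Applying Lemma~\ref{lemConvex} to a product of cones gives $\log_2(d+1) \le t(d,k) \cdot k(k+1)$.
For $k \le 2$, the upper bound follows from~\cite{AKW}.

For $k \ge 3$, let $\kappa = \lfloor (k-1)/2 \rfloor$ and $t = \lceil \log_2(d+1)/\kappa^2 \rceil$.
Label the indices $j$ by distinct $t$-tuples of matrices from $\{-1,1\}^{\kappa \times \kappa}$.
For each of the $t$ positions, form the inequality of size $2\kappa + 1$ from Lemma~\ref{lemConstruction} with $n = 1$.
The derivation of~\eqref{eqLabel} does not require distinct matrices.
Hence, in an integer solution, all indices $j$ with $x_j \ne 0$ have the same tuple, and so there is only one such index.

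\subsection{Degree of field extension}

Coefficients from a prescribed subfield $F \subseteq \R$ were considered for linear relaxations in~\cite{AADH,AKW}.
Let $\delta = \dim_\Q(F)$.
We show that the least size of a semidefinite relaxation of $\Delta_d$ with coefficients in $F$ is
\[
    \Theta\Bigl(\sqrt{\log d + d/\delta}\Bigr),
\]
uniformly in $d$ and $F$.
In particular, the size is $\Theta(\sqrt d)$ over $\Q$, and the order of Theorem~\ref{thmMain} is attained exactly when $\delta = \Omega(d/\log d)$.
For infinite $\delta$, the entries of the $u_{ij}$ in Lemma~\ref{lemConstruction} can be chosen in $F$, so assume that $\delta$ is finite.

If $A$ is a relaxation of size $m$, then $x \mapsto A(x) - A(\zero)$ is injective on $\Z^d$, because $\Delta_d$ is finite and nonempty.
This map takes values in a $\Q$-vector space of dimension $\delta m(m+1)/2$, so $d \le \delta m(m+1)/2$.
Together with Theorem~\ref{thmMain}, this proves the lower bound.

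For the upper bound, let $k = \lceil \sqrt{(d+1)/\delta} \rceil$ and $\kappa = \lceil \sqrt{\log_2(d+1)} \rceil$.
Distribute the indices $j$ into groups of at most $\delta$ elements, indexed by pairs $(a,b) \in [k]^2$.
Choose $\alpha_j \in F$ linearly independent over $\Q$ within each group, and choose distinct $B_j \in \{-1,1\}^{\kappa \times \kappa}$.
Let $E_{ab}$ denote the $k \times k$ matrix units.
For $j$ in group $(a,b)$, set
\[
    G_j = (I_k \mid E_{ab} \mid \alpha_j E_{aa}) \qquad \text{and} \qquad H_j = (I_\kappa \mid B_j \mid \alpha_j I_\kappa).
\]
The inequalities $\sum_j x_j G_j^\top G_j \succeq 0$ and $\sum_j x_j H_j^\top H_j \succeq 0$ have total size $3k + 3\kappa$ and hold on $\Delta_d$.
Let $x$ be an integer solution, and name the blocks as in Lemma~\ref{lemSchur}.

In the first inequality, $\tr Y = 1$ and the entries of the integer matrix $C$ sum to $1$.
The lemma gives $\|C\| = 1$, so $C = E_{a_0 b_0}$ for some pair $(a_0, b_0)$.
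Since $W$ is diagonal, $Z = C^\top W$ is a multiple of $E_{b_0 a_0}$.
The $(b,a)$-entry of $Z$ is the sum of $x_j \alpha_j$ over group $(a,b)$.
Hence $x_j = 0$ for all $j$ outside group $(a_0, b_0)$.

In the second inequality, $C$ has odd entries and $\tr Y = \kappa^2$, so the lemma gives $\sum_j x_j \alpha_j (B_j - C) = 0$.
Only one group contributes to this sum, and therefore $x_j (B_j - C) = 0$ for all $j$.
As before, this implies $x \in \Delta_d$.

\subsection{Cuts}

Let $X$ be the set of incidence vectors of the $2^n$ cuts of the complete graph on the nodes $0, \dots, n$.
Write $y_{uv} = 1 - 2x_{uv}$ and $y_{uu} = 1$.
The usual integer semidefinite formulation $(y_{uv}) \succeq 0$ has size $n+1$ (see, e.g.,~\cite{MS}).
The optimal size is much smaller:
\[
    \sqrt n - \tfrac12 \le \src(X) \le 2 \lceil \sqrt n \rceil + 1.
\]
The lower bound is~\eqref{eqBinary}.
For the upper bound, we may assume that $n = k^2$, since adding copies of node $0$ amounts to an affine substitution.
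Identify the nodes other than $0$ with $[k]^2$ and set $s_u = y_{0u}$.
An integer vector $x$ is a cut if and only if $s_u \in \{-1,1\}$ and $y_{uv} = s_u s_v$ for all $u, v \in [k]^2$.

Let $C = (s_{(a,b)}) \in \R^{k \times k}$, and define $w \in \R^k$ by $w_a = \sum_u \alpha_{a,u} s_u$, where the $\alpha_{a,u}$ are linearly independent over $\Q$.
Form $G^\top G$ for $G = (I_k \mid C \mid w)$, and replace each product $s_u s_v$ by $y_{uv}$.
The resulting matrix $A(x)$ is affine in $x$ and positive semidefinite on $X$.
If $x$ is an integer point with $A(x) \succeq 0$, then the $s_u$ are odd and $\tr Y = k^2$.
Lemma~\ref{lemSchur} gives $s_u \in \{-1,1\}$ for all $u$ and
\[
    \sum_{a,u} \alpha_{a,u} \bigl(y_{(a,b),u} - s_{(a,b)} s_u\bigr) = 0 \quad \text{for all } b \in [k].
\]
By linear independence, $x$ is a cut.

The set $X$ projects bijectively onto $\{0,1\}^n$.
Auxiliary integer variables therefore reduce the size needed for the hypercube from $\Theta(n)$ to $O(\sqrt n)$.

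\end{document}
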